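# How Many Kernels Does Local Aggregation Need? Optimal Rates for Noise Vanishing Distributions on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best spectral gap obtainable by aggregating $n$ random-walk Metropolis kernels with state-dependent weights is studied. The target concentrates at scale $\sigma$, with exponentially decaying tails, around a smooth closed connected manifold of dimension $k$ and codimension $c$. Put $q=\min(k,c)$. For every such manifold, we construct proposals and weights whose gap is at least of order $\min(1,n\sigma^q)^{\min(1,2/q)}$. In particular, $O(\sigma^{-q})$ kernels, with no logarithmic factor, give a gap that does not vanish with the noise. The rate cannot be improved for any curve or hypersurface, nor for a generic manifold with $c\ge 2k$ or $k\ge 3c$. In those cases, and for $n\le\sigma^{-q}$, the best local weights beat the best random scan by a factor of order $n$ if $q\le2$, but only $n^{2/q}$ if $q\ge3$. Constants depend on the manifold, and the construction requires knowing it.

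## 1. Introduction

The running time of a Markov chain Monte Carlo method usually deteriorates when its target concentrates near a set of lower dimension. This happens for the law of $Z+\sigma\zeta$ when $Z$ lives on a manifold $\mathsf Z\subset\mathbb R^d$ and $\sigma\downarrow0$. It also happens for a posterior distribution when $c<d$ features of the parameter are observed with small noise.

For such *noise vanishing* distributions, Maire and Vandekerkhove [12] select one of $n$ Markov kernels with a state-dependent probability, and restore reversibility by an accept-reject step. On a noise-free discrete filament made of $n$ straight edges, they prove that this improves on a random scan by a factor $n/2$. For curved supports they aggregate random-walk proposals, choose $n$ empirically and report numerical gains.

In this paper we ask how far these gains can go. Given $n$ and $\sigma$, what is the best spectral gap when the $n$ random-walk proposals and the weights are all optimized? One might expect that a gap of order one requires a kernel for each cell of diameter $\sigma$. The following example suggests that this can be very wasteful.

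**Example 1.** Let $\mathsf Z$ be the unit sphere of $\mathbb R^d$, which has about $\sigma^{1-d}$ such cells. For a unit vector $a$, the reflection $z\mapsto z-2(a\cdot z)a$ has an increment that depends on $a\cdot z$ only. It can therefore be carried out to precision $\sigma$ by $O(1/\sigma)$ random-walk proposals, each selected on two thin slabs. If a bounded number of maps of this kind mix the sphere, then $O(1/\sigma)$ kernels suffice in any fixed dimension.

A general manifold has no symmetries. We nevertheless show that it carries a bounded number of maps that mix it and whose increments depend on at most $q$ parameters, where $q$ is the smaller of its dimension and codimension. This gives a sampler for every $n$ (Proposition 1). We then show that no choice of proposals and weights does better when $q=1$, or under a curvature condition (Proposition 2). That condition is generic when the dimension and the codimension are sufficiently different (Proposition 3).

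**Notation.** Throughout, $\mathsf Z\subset\mathbb R^d$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $k\ge1$ and codimension $c=d-k\ge1$. We set $q=k\wedge c$ and $\rho(x)=\operatorname{dist}(x,\mathsf Z)$. The volume measure of $\mathsf Z$ is written $\operatorname{vol}$ or $dz$, and $B(x,s)$ is an open Euclidean ball. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $\mathsf Z$ and on the constant $\kappa$ of Section 3, never on $n$ or $\sigma$. We often use that $\operatorname{vol}(\mathsf Z\cap B(x,s))\lesssim s^k$, and that the reverse bound holds for $x\in\mathsf Z$ and $s\le1$.

## 2. Related work

Our question involves random-walk Metropolis on concentrated targets, the limits of using several proposals, and expanders.

Beskos, Roberts, Thiery and Pillai [2] study one Gaussian random-walk proposal near an affine subspace. They obtain a diffusion limit on the time scale $\sigma^{-2}$, and show that rarely accepted long jumps do better in codimension one, with codimension two being critical. The threshold $q=2$ below comes from the same tradeoff. The samplers of [1, 16] follow a curved manifold by solving its defining equations at each step, so they are not built from finitely many random-walk proposals. Regional adaptation [4] attaches proposals to the cells of a partition.

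Pozza and Zanella [14] prove that choosing among $n$ proposals multiplies the spectral gap by at most $n$. For Gaussian random-walk proposals and well-conditioned log-concave targets, they show that the gain is only polylogarithmic. Our upper bounds start from the same domination of the transition kernel. We are not aware of earlier work determining the joint dependence on $n$ and $\sigma$ near a curved manifold. In high codimension, our genericity argument is a one-point version of that for Harrison's totally nonparallel immersions [8].

The construction follows the idea behind the expanders of Margulis [13] and Gabber and Galil [6]: a function that is almost invariant under enough affine maps cannot oscillate, because its frequencies would have no direction to concentrate in. Related spectral gap results for groups and for random diffeomorphisms are in [3, 5]. We need a version that survives $C^1$ perturbations, which we prove with the H-measures of Tartar [15] and Gérard [7]. The nonlinear maps we use are discrete gradient steps in the sense of Itoh and Abe [11].

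## 3. Optimal locally-weighted aggregation

Let $\sigma\in(0,1]$. We assume that the target $\pi$ has a density $p$ satisfying the following conditions for a constant $\kappa\ge1$.

- **(H1)** For all $x$, $\ \kappa^{-1}\sigma^{-c}\,\mathbf 1_{\{\rho(x)\le\sigma\}}\le p(x)\le\kappa\,\sigma^{-c}e^{-\rho(x)/(\kappa\sigma)}$.
- **(H2)** If $x'$ lies on a shortest segment from $x$ to $\mathsf Z$, $|x-x'|\ge\kappa\sigma$ and $|y-x'|\le\sigma$, then $p(x)\le\kappa\, e^{-|x-x'|/(\kappa\sigma)}p(y)$.

These hold, with $\kappa$ independent of $\sigma$, for the uniform law on $\{\rho\le\sigma\}$. They also hold for the law of $Z+\sigma\zeta$, where $Z$ has a density bounded above and below on $\mathsf Z$ and $\zeta$ is an independent standard Gaussian vector. Indeed, in that case
$$e^{-(\rho/\sigma+1)^2/2}\lesssim\sigma^cp\lesssim(1+\rho/\sigma)^ke^{-\rho^2/(2\sigma^2)}.$$

Let $R_1,\dots,R_n$ be symmetric probability measures on $\mathbb R^d$, and let $\varpi$ be a measurable map from $\mathbb R^d$ to the probability vectors of length $n$. At state $x$, Algorithm 2 of [12] draws $i\sim\varpi(x)$ and $v\sim R_i$. It then moves to $y=x+v$ with probability $1\wedge\frac{\varpi_i(y)p(y)}{\varpi_i(x)p(x)}$. This chain is $\pi$-reversible, with Dirichlet form
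$$\mathcal E(f)=\frac12\sum_{i=1}^n\iint\big[(\varpi_ip)(x)\wedge(\varpi_ip)(x+v)\big]\,\big(f(x+v)-f(x)\big)^2\,R_i(dv)\,dx.\tag{1}$$
Its spectral gap is $\operatorname{Gap}=\inf_f\mathcal E(f)/\operatorname{var}_\pi f$, and we study
$$\gamma_n=\sup_{R_1,\dots,R_n,\ \varpi}\operatorname{Gap}.$$
Using the absolute gap would change $\gamma_n$ by a factor of at most two, since $R_i$ can be replaced by $(R_i+\delta_0)/2$. With constant weights $\omega$, the chain is the Metropolis chain with increment law $\sum_i\omega_iR_i$. Hence $\gamma_1$ is the gap of the best random scan, whatever its number of kernels.

The sequence $\gamma_n$ is nondecreasing, and
$$\gamma_{mn}\le m\,\gamma_n.\tag{2}$$
To see this, split $mn$ kernels into $n$ groups of size $m$. In each group, average the proposals and add the weights. The resulting form (1) is at least $1/m$ times the original one.

**Proposition 1.** *Under (H1) and (H2), for every $n\ge1$,*
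$$\gamma_n\gtrsim\begin{cases}1\wedge n\sigma&\text{if }q=1,\\ 1\wedge n^{2/q}\sigma^2&\text{if }q\ge2.\end{cases}$$

For the converse, call $\mathsf Z$ *$\ell$-curved* if there are a nonempty open set $U\subset\mathsf Z$ and a constant $C$ such that
$$\operatorname{vol}\{z\in U:\rho(z+v)\le s\}\le C\,(s/|v|)^\ell\qquad\text{for all }s>0,\ v\ne0.\tag{3}$$
In words, a given long increment is useful only on a small part of $U$.

**Proposition 2.** *Assume (H1). Let $P$ be a $\pi$-reversible kernel, and suppose that for some probability measures $R_1,\dots,R_n$,*
$$P(x,S)\le\sum_{i=1}^nR_i(S-x)\qquad\text{whenever }x\notin S.\tag{4}$$
*Then $\operatorname{Gap}(P)\lesssim n\sigma$. If $\mathsf Z$ is $\ell$-curved with $2\le\ell\le q$, then also $\operatorname{Gap}(P)\lesssim n^{2/\ell}\sigma^2$.*

Condition (4) covers Algorithms 1 and 2 of [12] with random-walk proposals, symmetric or not. It also covers reversible versions with randomized weights, and reversible multiple-try schemes with $n$ random-walk trials.

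A property is called *generic* if, for each compact connected $k$-manifold without boundary, it holds on an open dense set of its embeddings into $\mathbb R^d$, for the $C^\infty$ topology.

**Proposition 3.** *Let $1\le\ell\le q$ be an integer. Being $\ell$-curved is generic in each of the following cases:*

1. *$(k-\ell+1)(c-\ell+1)>k$;*
2. *$\ell=c$ and $k\ge3c$.*

*In particular, being $q$-curved is generic if $c\ge2k$ or $k\ge3c$.*

The proofs are in the Supplementary Material (Sections 6.1–6.3). Consider any curve, any hypersurface, or a generic manifold with $c\ge2k$ or $k\ge3c$. Under (H1) and (H2), the three propositions give
$$\boxed{\ \gamma_n\asymp\min(1,n\sigma^q)^{\min(1,2/q)}\ }\tag{5}$$
uniformly in $n$ and $\sigma$. Thus $\gamma_n/\gamma_1\asymp n^{\min(1,2/q)}$ for $n\le\sigma^{-q}$. Moreover, the gap can be kept away from zero as $\sigma\downarrow0$ exactly when $n\sigma^q$ stays away from zero.

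**Remark 1.** The limit of Proposition 2 also applies to the transient phase. Its proof bounds $\mathcal E(f)$ for a function $f$ such that $\{f\ge2/3\}$ and $\{f\le1/3\}$ both have mass $\gtrsim1$. By the spectral theorem, $\mathbb E_\pi(f(X_t)-f(X_0))^2\le2t\,\mathcal E(f)$. From the warm start $\pi(\cdot\mid f\ge2/3)$, the chain therefore needs $t\gtrsim1/\mathcal E(f)$ steps to give the second set half of its stationary mass.

**Remark 2.** For $q\ge2$, some assumption on $\mathsf Z$ is needed in (5). If $\mathsf Z$ lies in an affine subspace of dimension $k+1$, the vectors $u$ of Section 6.1 range over a line. The same proof then gives $\gamma_n\gtrsim1\wedge n\sigma$, whatever $d$ is.

**Remark 3.** The particle weights of [12] use at least $n$ density evaluations per iteration. On a $q$-curved manifold with $q\ge3$, the number of evaluations per relaxation time is then $\gtrsim n^{1-2/q}\sigma^{-2}$. The best random scan needs order $\sigma^{-2}$.

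## 4. A locally-weighted sampler built from maps of the manifold

We now make the idea of Example 1 precise. Let $\Psi_j:D_j\to\mathsf Z$, $1\le j\le J$, be measurable maps defined on Borel subsets of $\mathsf Z$. Partition $\mathbb R^d$ into a grid of cubes of side $\sigma$. Let $C_1,\dots,C_n$ be the cubes that contain an increment $\Psi_j(z)-z$, and let $v_i$ be the centre of $C_i$. Put
$$D_{ij}=\{z\in D_j:\Psi_j(z)-z\in C_i\},$$
and let $S_i$ be the open $\sigma$-neighbourhood of $\bigcup_j\big(D_{ij}\cup\Psi_j(D_{ij})\big)$.

**Proposition 4.** *Assume (H1) and (H2). Suppose that no point belongs to more than $K$ of the sets $S_i$. Suppose also that every continuous $g$ with $\int_{\mathsf Z}g=0$ satisfies*
$$\int_{\mathsf Z}g^2\le\tau\Big\{\sum_j\int_{D_j}(g\circ\Psi_j-g)^2+\sigma^{-k}\iint_{|z-z'|\le\sigma}(g(z)-g(z'))^2\,dz\,dz'\Big\}.\tag{6}$$
*Then $\gamma_{n+1}\gtrsim1/(1+JK\tau)$.*

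*Proof.* Fix $b\ge\kappa$ such that $2\kappa(b+1)^de^{-b/\kappa}\le1/2$. We use the following proposals and weights.

- For $1\le i\le n$, $R_i$ is uniform on $B(v_i,(d+2)\sigma)\cup B(-v_i,(d+2)\sigma)$, and $\varpi_i=\mathbf 1_{S_i}/(2K)$.
- $R_0$ is uniform on $B(0,(b+2)\sigma)$, and $\varpi_0=1-\sum_{i\ge1}\varpi_i\ge1/2$.

Let $f\in L^2(\pi)$, and for $z\in\mathsf Z$ let $g(z)$ be the Lebesgue average of $f$ over $B(z,\sigma)$. This function is continuous. Subtracting a constant from $f$, we may assume that $\int_{\mathsf Z}g=0$.

Let $z\in D_{ij}$. By Jensen's inequality,
$$\big(g(\Psi_jz)-g(z)\big)^2\lesssim\sigma^{-2d}\int_{B(z,\sigma)}\int_{B(\Psi_jz,\sigma)}(f(y)-f(x))^2\,dy\,dx.$$
In this integral, $\varpi_ip\gtrsim\sigma^{-c}/K$ at both $x$ and $y$, and $R_i$ has density $\gtrsim\sigma^{-d}$ at $y-x$. A given $x$ arises from a set of points $z$ of volume $\lesssim\sigma^k$. Since $k-2d=-c-d$, the integral of the left-hand side over $D_{ij}$ is $\lesssim K$ times the $i$-th term of (1). The same computation with $R_0$ bounds the last term of (6) by a constant times $\mathcal E(f)$. Hence
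$$\int_{\mathsf Z}g^2\lesssim JK\tau\,\mathcal E(f).\tag{7}$$

Next, suppose that $\rho(x)\le b\sigma$. The set $\mathsf Z\cap B(x,(b+1)\sigma)$ has volume $\gtrsim\sigma^k$. For $z$ in this set,
$$f(x)^2\lesssim g(z)^2+\sigma^{-d}\int_{B(z,\sigma)}(f(y)-f(x))^2\,dy,$$
and $p(x)\le\kappa\sigma^{-c}\le\kappa^2p(y)$ throughout the integral. Averaging over $z$ and integrating against $p(x)\,dx$ gives
$$\int_{\rho\le b\sigma}f^2p\lesssim\int_{\mathsf Z}g^2+\mathcal E(f).\tag{8}$$

Finally, suppose that $\rho(x)>b\sigma$, and take $x'$ as in (H2) with $|x-x'|=b\sigma$. For $y\in B(x',\sigma)$,
$$p(x)f(x)^2\le2\kappa\,[p(x)\wedge p(y)]\,(f(y)-f(x))^2+2\kappa e^{-b/\kappa}p(y)f(y)^2.$$
Average over $y$, enlarge the domain of integration to $B(x,(b+1)\sigma)$, and integrate over $x$. By the choice of $b$,
$$\int_{\rho>b\sigma}f^2p\le C\,\mathcal E(f)+\tfrac12\int f^2p.$$
Together with (7) and (8), this yields $\operatorname{var}_\pi f\le\int f^2p\lesssim(1+JK\tau)\,\mathcal E(f)$. ∎

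## 5. Conclusion

For curves, hypersurfaces, and generic manifolds with $c\ge2k$ or $k\ge3c$, equation (5) gives the order of the best performance of a locally-weighted aggregation of random-walk kernels. In these cases, a gain linear in $n$, as found in [12] on a discrete filament, is attainable for $q\le2$ and impossible for $q\ge3$. For a posterior defined by few precise observations, it is the number of observations that sets the exponent.

Several questions are left open. When $q\ge2$ and $k/3<c<2k$, we have not determined the generic exponent. Propositions 1–3 only place the number of kernels needed for a nonvanishing gap between the orders $\sigma^{-\max(1,\,q-\lfloor\sqrt k\rfloor)}$ and $\sigma^{-q}$. Our optimal proposals are not centred Gaussians, so only the upper bounds apply to that smaller class. Lastly, the construction uses charts of $\mathsf Z$ and its constants are not explicit. It shows what local weights can achieve, but not how to learn them.

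## 6. Supplementary Material

### 6.1. Proof of Proposition 1

We first treat $k\ge2$. Let $B$ be the open unit ball of $\mathbb R^k$. By a *chart* we mean a parametrization of an open piece of $\mathsf Z$ of the form
$$\varphi(x)=z+Lx+F(x),\qquad x\in2B.$$
Here $z\in\mathsf Z$, $L$ is a linear isomorphism from $\mathbb R^k$ onto $T_z\mathsf Z$, and $F$ is smooth up to the boundary, with values in the $c$-dimensional normal space at $z$ and $F(0)=0$. Charts are bi-Lipschitz, and there is one at every point. For each large integer $N$ we define two kinds of maps.

**Step 1: translation steps.** Given a chart $\varphi$ and $w\in\mathbb R^k$, consider the map $\varphi(x)\mapsto\varphi(x+w/N)$, for $x\in B\cap(B-w/N)$. Its increment is
$$N^{-1}(Lw+u),\qquad u=\int_0^1DF(x+sw/N)\,w\,ds.\tag{9}$$
Since $B$ is convex, the triangle inequality gives, for $G\in L^2(B)$,
$$\|G(\cdot+w)-G\|_{L^2(B\cap(B-w))}\le N\,\|G(\cdot+w/N)-G\|_{L^2(B\cap(B-w/N))}.\tag{10}$$

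**Step 2: gradient steps.** Let $z_0$ be a point of $\mathsf Z$ farthest from the origin, so that $z_0\perp T_{z_0}\mathsf Z$. Write $\mathsf Z-z_0$ locally as the graph of a function $F_0$ over $T_{z_0}\mathsf Z$. The inequality $|z_0+x+F_0(x)|\le|z_0|$ gives $-z_0\cdot F_0(x)\ge|x|^2/2$. Thus $-z_0\cdot F_0$ has a positive definite Hessian at $0$.

After a linear change of variables and a dilation, we obtain for any prescribed $\eta>0$ a chart $\varphi_0(x)=z_0+Lx+F(x)$ and a normal vector $\lambda$ such that
$$\big\|\lambda\cdot F-|x|^2/2\big\|_{C^2(2B)}\le\eta.$$

Let $r=N^{-1}\log2$, and let $a$ belong to the finite set $\mathcal A$ of unit vectors of Lemma 2. For $x\in B$ and $|t|\le1$, set
$$u(x,t)=\int_0^1DF(x+sta)\,a\,ds.$$
Then $\lambda\cdot u(x,t)=a\cdot x+t/2+O(\eta)$ in $C^1$ norm. For small $r$, the contraction principle shows that
$$t=-r\,\lambda\cdot u(x,t)$$
has a unique solution $t(x)\in[-1,1]$. By the implicit function theorem it is smooth, and $t(x)=-r\,a\cdot x+O(r\eta+r^2)$ in $C^1(B)$.

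Define $\psi_a(x)=x+t(x)a$. With $u=u(x,t(x))$, the map $\varphi_0(x)\mapsto\varphi_0(\psi_a(x))$ has increment
$$t(x)(La+u)=-N^{-1}(\log2)\,(\lambda\cdot u)(La+u).\tag{11}$$
The purpose of the implicit definition is that this increment is a function of $u$ alone.

We have $\psi_a=I-raa^T+O(r\eta+r^2)$ in $C^1(B)$, and $\|I-raa^T\|\le1$. By induction, for small $\eta$ and $r$, the iterates $\psi_a^l$ with $l\le N$ map $B/2$ into $B$ and satisfy
$$\psi_a^l=(I-raa^T)^l+O(\eta+r)\qquad\text{in }C^1(B/2).$$
Also, $(I-raa^T)^N=I-\frac12aa^T+O(r)$. The constants in these estimates depend only on $k$.

We can therefore fix $\eta$ and $N_0$ so that two properties hold for all $N\ge N_0$. The maps $\Phi_a=\psi_a^N$ satisfy the hypothesis of Lemma 2. Each $\psi_a^l$ with $l\le N$ is injective on $B/2$, with Jacobian at least $1/4$. Consequently,
$$\|G\circ\Phi_a-G\|_{L^2(B/2)}\le2N\,\|G\circ\psi_a-G\|_{L^2(B)}.\tag{12}$$

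**Step 3: the Poincaré inequality.** Start with the gradient steps, together with the translation steps in $\varphi_0$ for the finite set $W$ of Lemma 2. Write $\mathcal D(g)=\sum_j\int_{D_j}(g\circ\Psi_j-g)^2$, summed over the maps in use. Let $\bar g$ be the mean of $g\circ\varphi_0$ over $B$. Lemma 2, (10) and (12) show that
$$\int_O(g-\bar g)^2\le C_O\,N^2\,\mathcal D(g)\qquad\text{for all }g\text{ and all }N\ge N_0\tag{13}$$
holds for $O=\varphi_0(B)$.

Call an open set $O\subset\mathsf Z$ *controlled* if (13) holds after adding the translation steps of finitely many pairs $(\varphi,w)$, chosen independently of $N$. Finite unions of controlled sets are controlled.

Suppose that $\varphi(B)$ meets a controlled set $O$. Each point of $\varphi(B)$ then has a neighbourhood that a single translation in the chart $\varphi$ sends into $O$. By (10), this neighbourhood is controlled. The union of all controlled sets is therefore both open and closed, so it equals $\mathsf Z$. By compactness, $\mathsf Z$ itself is controlled. We have obtained $J\lesssim1$ maps satisfying (6) with $\tau\lesssim N^2$.

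**Step 4: counting the kernels.** By (9) and (11), each of our maps has increment $N^{-1}V(u)$, where $V$ is a polynomial map independent of $N$. The vector $u$ lies in a bounded subset of a $c$-dimensional space. It is also a Lipschitz function of $x\in B\subset\mathbb R^k$. Both bounds are uniform in $N$.

The range of $u$ is thus covered by $\lesssim(1+1/(N\sigma))^q$ balls of radius $N\sigma$. The increments arising from one such ball meet $\lesssim1$ cubes of the grid.

The maps are also uniformly bi-Lipschitz. If $z$, or $\Psi_j(z)$, varies in a ball of radius $\sigma$, the increment therefore varies by $\lesssim\sigma$. Hence $K\lesssim1$. Proposition 4 now provides a sampler with $\lesssim(1+1/(N\sigma))^q$ kernels and gap $\gtrsim N^{-2}$.

Given $n$, take $N=\max(N_0,\lceil\sigma^{-1}n^{-1/q}\rceil)$. The sampler has $\lesssim n$ kernels, so (2) gives
$$\gamma_n\gtrsim1\wedge n^{2/q}\sigma^2.$$
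This settles the case $q\ge2$. For hypersurfaces with $k\ge2$, it gives $\gamma_{\lceil1/\sigma\rceil}\gtrsim1$.

**Step 5: curves, and the case $q=1$.** If $k=1$, cut $\mathsf Z$ into $m=\lceil\operatorname{vol}(\mathsf Z)/\sigma\rceil$ arcs of equal length. We use the existence of bounded-degree expanders [9]: for an absolute constant $D$ and every $m$, some graph on $m$ vertices with degrees at most $D$ satisfies
$$\sum_ig_i^2\le D\sum_{i\sim j}(g_i-g_j)^2\qquad\text{whenever }\sum_ig_i=0.$$
Split its edges into at most $2D$ matchings. Each matching defines a map that exchanges matched arcs by a shift in arclength.

Decompose $g$ into its averages over the arcs and a remainder. The expander inequality and Jensen's inequality bound the averages by the first term of (6). The second term of (6) bounds the remainder. Thus (6) holds with $\tau\lesssim1$. Each edge contributes $\lesssim1$ cubes, and a ball of radius $\sigma$ meets $\lesssim1$ arcs, so $K\lesssim1$. Proposition 4 and (2) again give $\gamma_{\lceil1/\sigma\rceil}\gtrsim1$.

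For any $\mathsf Z$ with $q=1$, applying (2) with $m=\lceil1/(n\sigma)\rceil$ now yields $\gamma_n\gtrsim1\wedge n\sigma$. ∎

### 6.2. Proof of Proposition 2

We use Lipschitz functions $f:\mathbb R^d\to[0,1]$ that depend only on $\mathsf Z$ and take both values $0$ and $1$ on $\mathsf Z$. By (H1), a ball of fixed radius centred on $\mathsf Z$ has mass $\gtrsim1$. So do the sets $\{f\le1/3\}$ and $\{f\ge2/3\}$, and hence $\operatorname{var}_\pi f\gtrsim1$. It remains to bound the Dirichlet form $\mathcal E(f)$ of $P$.

Define
$$I(s,v)=\int\mathbf 1_{\{\rho(x)\le s,\ \rho(x+v)\le s\}}\,(f(x+v)-f(x))^2\,dx.$$
By reversibility,
$$\mathcal E(f)\le\iint_{\rho(y)\le\rho(x)}(f(y)-f(x))^2\,\pi(dx)P(x,dy).$$
Fix a constant $s_0\in(0,1]$ and let $r\ge0$. Pairs with $\rho(x)>s_0$ contribute $\lesssim\sigma^2$, by (H1). Pairs with $|y-x|\le r$ contribute $\lesssim r^2$. For the other pairs, apply (4), and use (H1) on the layers $(j-1)\sigma\le\rho(x)\le j\sigma$. This gives
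$$\mathcal E(f)\lesssim\sigma^2+r^2+n\sup_{|v|>r}\ \sum_{j\ge1}\sigma^{-c}e^{-j/\kappa}\,I(j\sigma\wedge s_0,v).\tag{14}$$

If $\rho(x)\le s\le1$, then $\operatorname{vol}(\mathsf Z\cap B(x,2s))\gtrsim s^k$. By Fubini's theorem, every $G\ge0$ therefore satisfies
$$\int_{\rho\le s}G\,dx\lesssim s^{-k}\int_{\mathsf Z}\int_{B(z,2s)}G\,dx\,dz.\tag{15}$$

**The $\ell$-curved case.** Choose $z_0\in U$ and $s_0$ such that $\mathsf Z\cap B(z_0,3s_0)\subset U$ and $\mathsf Z\not\subset B(z_0,s_0)$. Take $f$ supported in $B(z_0,s_0)$ with $f(z_0)=1$.

The integrand of $I(s,v)$ is $\lesssim|v|^2$, and it vanishes unless $x$ or $x+v$ lies in $B(z_0,s_0)$. Apply (15) and (3), using $v$ in the first case and $-v$ in the second. For $s\le s_0$ we get
$$I(s,v)\lesssim s^c\,|v|^2\,(s/|v|)^\ell.$$
Since $\ell\ge2$, (14) gives $\mathcal E(f)\lesssim\sigma^2+r^2+n\sigma^\ell r^{2-\ell}$. The choice $r=n^{1/\ell}\sigma$ proves the claim.

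**The general case.** Let $\Pi_z$ be the orthogonal projection onto $T_z\mathsf Z$, and let $a$ be a unit vector tangent to $\mathsf Z$ at some point. The function $z\mapsto|\Pi_za|^2$ equals $1$ at that point, and equals $0$ where $a\cdot z$ is maximal. Let $f$ be a Lipschitz extension of it with values in $[0,1]$, and take $s_0=1$.

Let $H:\mathbb R^d\to\mathbb R^d$ be smooth and compactly supported, and equal near $\mathsf Z$ to $x$ minus its projection on $\mathsf Z$. At points $z'\in\mathsf Z$ we have $H(z')=0$ and $DH(z')=\mathrm{Id}-\Pi_{z'}$. For $z\in\mathsf Z$, put $h(z)=H(z+v)$.

Suppose that $x\in B(z,2s)$ and $\rho(x+v)\le s$, and let $z'\in\mathsf Z$ be nearest to $x+v$. Then $|z+v-z'|\le3s$. Hence $|h(z)|\le Cs$, and the derivative of $h$ along $\mathsf Z$ is
$$\nabla h(z)=(\mathrm{Id}-\Pi_{z'})\Pi_z+O(s).$$
In Hilbert–Schmidt norm, $2\|(\mathrm{Id}-\Pi_{z'})\Pi_z\|^2=\|\Pi_z-\Pi_{z'}\|^2$. It follows that $|f(x+v)-f(x)|\lesssim s+\|\nabla h(z)\|$. By (15),
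$$I(s,v)\lesssim s^c\Big(s^2+\sum_{l=1}^d\int_{\mathsf Z}\mathbf 1_{\{|h_l|\le Cs\}}|\nabla h_l|^2\,dz\Big).$$

Take a smooth nondecreasing function $\beta$ with $\beta'=1$ on $[-Cs,Cs]$ and $|\beta|\le2Cs$. Integration by parts on $\mathsf Z$ gives
$$\int_{\mathsf Z}\beta'(h_l)|\nabla h_l|^2=-\int_{\mathsf Z}\beta(h_l)\,\Delta_{\mathsf Z}h_l\lesssim s,$$
uniformly in $v$. Thus $I(s,v)\lesssim s^{c+1}$, and (14) with $r=0$ gives $\mathcal E(f)\lesssim n\sigma$. ∎

### 6.3. Proof of Proposition 3

Call a smooth germ $H:(\mathbb R^k,0)\to\mathbb R^c$ *bad* in the following situations:

- in case 1, if $\operatorname{rank}DH(0)<\ell$;
- in case 2, if some unit vector $\lambda$ satisfies $D(\lambda\cdot H)(0)=0$ and $\operatorname{rank}D^2(\lambda\cdot H)(0)\le2c$.

Otherwise call it *good*. The pairs $(DH(0),D^2H(0))$ of bad germs form a closed semialgebraic set $\mathcal B$ of codimension greater than $k$. In case 1, the codimension is $(k-\ell+1)(c-\ell+1)$. In case 2, put $j=k-2c\ge c$. Each $\lambda$ imposes $k+j(j+1)/2\ge k+c$ conditions, while $\lambda$ has $c-1$ degrees of freedom.

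By compactness of the Grassmannian, there is a finite family $\mathcal F$ of $c$-dimensional subspaces such that any two $k$-dimensional subspaces have a common complement in $\mathcal F$. If $E\in\mathcal F$ is a complement of $T_y\mathsf Z$, let $F_y:E^\perp\to E$ be the germ whose graph is $\mathsf Z-y$. Fix $z_0\in\mathsf Z$ and consider two conditions.

- **(a)** For some complement $E\in\mathcal F$ of $T_{z_0}\mathsf Z$, the germ $\partial_aF_{z_0}$ is good for every unit vector $a\in E^\perp$.
- **(b)** For every $y\in\mathsf Z\setminus\{z_0\}$, the germ $F_y-F_{z_0}$ is good for some common complement $E\in\mathcal F$ of the two tangent spaces.

**Conditions (a) and (b) imply (3).** Let $y\in\mathsf Z$. Write $v=y-z_0+(w,u)$ and $z=z_0+(x,F_{z_0}(x))$, with $x,w,u$ small. Near $y$, the manifold is a Lipschitz graph, so
$$\rho(z+v)\gtrsim|F_y(x+w)-F_{z_0}(x)-u|.$$
If $y\ne z_0$, then (b) and Lemma 3 give (3) for $v$ near $y-z_0$, with $U$ a small neighbourhood of $z_0$.

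Now let $y=z_0$. If $|u|$ exceeds a large multiple of $|w|$, then $\rho(z+v)\gtrsim|v|$ and (3) is immediate. Otherwise $|w|\asymp|v|$, and $(F_{z_0}(\cdot+w)-F_{z_0})/|w|$ is $C^\infty$-close to $\partial_aF_{z_0}$ with $a=w/|w|$. Condition (a), Lemma 3 and compactness of the unit sphere then give (3) for all small $v$.

Finitely many of these neighbourhoods of values of $v$ cover the compact set $\mathsf Z-z_0$. We intersect the corresponding sets $U$. After shrinking $U$, all remaining $v$ satisfy $\rho(z+v)\gtrsim|v|$ for $z\in U$. This proves (3). Each of these finitely many estimates is stable under small $C^\infty$ perturbations, so all nearby embeddings are $\ell$-curved as well.

**Conditions (a) and (b) hold on a dense set.** First add to $F_{z_0}$ a polynomial map $T$ with terms of degrees two and three, cut off away from $0$. For each unit vector $a$, the first two derivatives of $\partial_a(F_{z_0}+T)$ at $0$ form a surjective affine function of $T$. The pairs $(T,a)$ leading to $\mathcal B$ therefore have codimension greater than $k$. Since $a$ has $k-1$ degrees of freedom, almost every $T$ yields (a). Fix a small such $T$.

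Next, perturb the manifold by $z\mapsto z+|z-z_0|^4\,T'(z)$, where $T':\mathbb R^d\to\mathbb R^d$ is a small polynomial map of degree at most two. This preserves the 3-jet at $z_0$, and hence (a). At each $y\ne z_0$, the 2-jet of the perturbed embedding is a surjective affine function of $T'$.

For each $E\in\mathcal F$, consider the map sending $(T',y)$ to the first two derivatives of $F_y-F_{z_0}$ at $0$. It is therefore a submersion on the open set where it is defined. The preimage of $\mathcal B$ is a finite union of submanifolds of codimension greater than $k$, while $y$ has $k$ degrees of freedom. So almost every small $T'$ yields (b). ∎

## 7. Technical Lemmas

In Lemmas 1 and 2, constants depend only on $k$, and the Fourier transform is unitary. For a unit vector $a\in\mathbb R^k$ and $G\in L^2(\mathbb R^k)$, set
$$\theta_a(\xi)=\frac{(a\cdot\xi)^2}{|\xi|^2},\qquad Q_a(G)=\int|\widehat G(\xi)|^2\,\theta_a(\xi)\,d\xi.$$

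**Lemma 1.** *Let $\Theta$ be a $C^1$ diffeomorphism of $\mathbb R^k$ with $\|D\Theta-I\|_\infty\le\epsilon\le1/2$. Then $|Q_a(G\circ\Theta)-Q_a(G)|\le C\epsilon\|G\|_2^2$.*

*Proof.* In $L^2(\mathbb R^k;\mathbb R^k)$, the orthogonal projection onto the closure of the gradients is the Fourier multiplier $\xi\xi^T/|\xi|^2$. Hence
$$Q_a(G)=\|G\|_2^2-\delta(G)^2,\qquad\delta(G)=\inf_{\phi\in C^1_c}\|Ga-\nabla\phi\|_2\le\|G\|_2.$$
For any $\phi\in C_c^1$,
$$(G\circ\Theta)a-\nabla(\phi\circ\Theta)=D\Theta^T\big[(Ga-\nabla\phi)\circ\Theta\big]+(G\circ\Theta)(I-D\Theta^T)a.$$
The Jacobian of $\Theta$ is $1+O(\epsilon)$, so $\delta(G\circ\Theta)\le\delta(G)+C\epsilon\|G\|_2$. Applying the same argument to $\Theta^{-1}$ gives the reverse inequality. Finally, $\|G\circ\Theta\|_2^2=(1+O(\epsilon))\|G\|_2^2$. ∎

**Lemma 2.** *Let $k\ge2$. Let $\mathcal A$ consist of the basis vectors $e_1,\dots,e_k$ and of $k^{-1/2}(1,\dots,1)$, and put $A_a=I-\frac12aa^T$. There exist $\epsilon>0$, $C$ and a finite set $W\subset\mathbb R^k$ with the following property. If the maps $\Phi_a:B/2\to B$ satisfy $\|\Phi_a-A_a\|_{C^1(B/2)}\le\epsilon$ for all $a\in\mathcal A$, then every $G\in L^2(B)$ with mean zero satisfies*
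$$\|G\|^2_{L^2(B)}\le C\sum_{a\in\mathcal A}\|G\circ\Phi_a-G\|^2_{L^2(B/2)}+C\sum_{w\in W}\|G(\cdot+w)-G\|^2_{L^2(B\cap(B-w))}.$$

*Proof.* Fix a small $\epsilon$, and suppose that no pair $(C,W)$ works. Take $C=m$, and let $W$ consist of the first $m$ elements of an enumeration of $\mathbb Q^k$. We obtain admissible maps $\Phi_{a,m}$ and mean-zero functions $G_m$ of norm one such that
$$\|G_m\circ\Phi_{a,m}-G_m\|_{L^2(B/2)}\to0,\qquad\|G_m(\cdot+w)-G_m\|_{L^2(B\cap(B-w))}\to0\tag{16}$$
for all $a\in\mathcal A$ and $w\in\mathbb Q^k$. Any weak limit point of $(G_m)$ is invariant under rational translations within $B$. It is therefore constant, and so it is zero.

We use the existence theorem for H-measures [15, Theorem 1.1], see also [7]. It states that if $G_m\to0$ weakly in $L^2(B)$, there are a subsequence and a nonnegative Radon measure $\mu$ on $B\times S^{k-1}$ such that
$$\int|\widehat{\chi G_m}(\xi)|^2\,\theta(\xi/|\xi|)\,d\xi\longrightarrow\int\chi(x)^2\,\theta(\xi)\,\mu(dx,d\xi)\tag{17}$$
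for all real $\chi\in C_c(B)$ and all continuous $\theta$ on the sphere.

Translating a function does not change the modulus of its Fourier transform. By (16), $\mu$ is thus invariant under rational translations of $x$ within $B$. Hence $\mu=dx\otimes\nu$ for a finite measure $\nu$ on $S^{k-1}$.

Fix $\chi\in C_c^1(B/8)$ equal to $1$ on $B/16$. Finitely many rational translates of $B/16$ cover $B$, so (16) gives $1\le C\|\chi G_m\|_2^2+o(1)$. By (17),
$$\nu(S^{k-1})\ge1/C,\tag{18}$$
where $C$ does not depend on $\epsilon$.

Now fix $a\in\mathcal A$. Let $\zeta$ be a smooth cutoff supported in $B/2$ and equal to $1$ on $B/3$. Define $\tilde\Phi=A_a+\zeta\,(\Phi_{a,m}-A_a)$ on $\mathbb R^k$. Then $\tilde\Phi=A_a\circ\Theta$ with $\|D\Theta-I\|_\infty=O(\epsilon)$, so $\Theta$ is a diffeomorphism. We evaluate $Q_a\big((\chi G_m)\circ\tilde\Phi\big)$ in two ways.

By Lemma 1, it equals $Q_a((\chi G_m)\circ A_a)+O(\epsilon)$. The matrix $A_a$ is symmetric with determinant $1/2$. A linear change of variables and (17) therefore give the value
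$$2\|\chi\|_2^2\int\theta_a(A_a\xi)\,\nu(d\xi)+O(\epsilon)+o(1).$$

On the other hand, $\chi\circ\tilde\Phi$ is supported in $B/3$, where $\tilde\Phi=\Phi_{a,m}$. It is also uniformly within $O(\epsilon)$ of $\chi\circ A_a$. By (16), $(\chi G_m)\circ\tilde\Phi$ is then within $O(\epsilon)+o(1)$ of $(\chi\circ A_a)G_m$ in $L^2$. Applying (17) to $\chi\circ A_a$ gives the value
$$2\|\chi\|_2^2\int\theta_a(\xi)\,\nu(d\xi)+O(\epsilon)+o(1).$$

A direct computation shows that $\theta_a(A_a\xi)=\theta_a(\xi)/(4-3\theta_a(\xi))$. Hence $\theta_a-\theta_a\circ A_a\ge\frac34\theta_a(1-\theta_a)$. Comparing the two values and summing over $a$, we obtain
$$\int\sum_{a\in\mathcal A}\theta_a(1-\theta_a)\,d\nu\le C\epsilon.$$

The integrand is continuous and has no zero on the sphere. Indeed, if the terms for $e_1,\dots,e_k$ all vanish, then $\xi=\pm e_j$ for some $j$, and the last vector of $\mathcal A$ gives $\theta_a(\xi)=1/k\in(0,1)$. Thus $\nu(S^{k-1})\le C\epsilon$, which contradicts (18) when $\epsilon$ is small enough. ∎

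**Lemma 3.** *Let $H$ be smooth near $0$, with a good germ in the sense of Section 6.3. There are a neighbourhood $O$ of $0$ and a constant $C$ such that*
$$\operatorname{Leb}\{x\in O:|\tilde H(x)-u|\le s\}\le Cs^\ell$$
*for all $u\in\mathbb R^c$, all $s>0$, and all $\tilde H$ sufficiently $C^\infty$-close to $H$.*

*Proof.* In case 1, choose $\ell$ variables and $\ell$ components for which the minor of $DH(0)$ is nonzero. On a small cube, these components of $\tilde H$ are uniformly bi-Lipschitz in these variables when the others are held fixed. Fubini's theorem gives the bound.

In case 2 we use two standard estimates [10, Section 7.7]. Let $\chi$ be a smooth cutoff with sufficiently small support around $0$, and consider $\int\chi e^{it\phi}\,dx$ as $t\to\infty$.

- If $\nabla\phi(0)\ne0$, it decays faster than any power of $t$.
- If $D^2\phi(0)$ is nondegenerate on a subspace of dimension $m$, it is $O(t^{-m/2})$, by stationary phase along that subspace.

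Each such decay bound is uniform over phases $C^\infty$-close to $\phi$.

Since $H$ is good, for every unit vector $\lambda$ one of these estimates applies to $\lambda\cdot H$, with $m=2c+1$ in the second. By compactness of the unit sphere, there is a single cutoff $\chi\ge0$, equal to $1$ on a neighbourhood $O$ of $0$, such that
$$\Big|\int\chi\,e^{i\lambda\cdot\tilde H}\,dx\Big|\le C(1+|\lambda|)^{-c-1/2}\qquad\text{for all }\lambda\in\mathbb R^c.$$
The image of $\chi\,dx$ under $\tilde H$ thus has an integrable Fourier transform, and hence a uniformly bounded density on $\mathbb R^c$. Its mass on a ball of radius $s$ is at most $Cs^c$. ∎
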